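# INCREMENTAL ALLOCATION AGAINST A DIFFUSING TARGET: TOTAL OPTIMALITY AND REVERSIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the allocation of a standing search force against a target which diffuses, with smooth drift, in a bounded smooth region with reflecting boundary. The force is enlarged in increments, and effort once placed is not moved. We ask when the best placement of each increment yields the best placement of the whole force.

For the long-run rate of detection, this is so for every increasing local effectiveness function of at most linear growth if, and only if, the motion is reversible, that is, the drift is a gradient. Concavity is not required. For a reversible target started in equilibrium, the positive result also holds for the mean time to detection and for the probability of detection before an independent exponential deadline.

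When the motion is reversible and the effectiveness function is bounded, and continuous and concave in the effort, one increasing family of allocations maximizes the long-run rate at all force levels. At every search duration, each member has a miss probability within a constant factor of the least attainable by any time-varying plan with the same average force.

## 1. INTRODUCTION

We study whether a search force can be built up in stages, without loss, when the target moves at random. Suppose that a planner has laid a field of sensors as well as he can. More sensors then become available, but those already laid cannot be recovered. He places the new ones as well as he can. One may ask whether he would have done better had he known the final size of the force at the outset.

For a stationary target he would not. Koopman [11] observed this for the exponential detection function. Stone [15] proved it for arbitrary Borel detection functions when the target has a density, and for concave ones on a countable space. Stone's proof maximizes a Lagrangian separately at each point. That is possible because effort at one point does not affect the return from effort at another. When the target moves at random, the sensors compete for the same paths and this separation is lost.

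To state the problem, let $R$ be a bounded connected open subset of Euclidean $n$-space with smooth boundary. The target follows the diffusion $X$ with generator

$$\mathcal A=\Delta+b\cdot\nabla$$

and normal reflection at the boundary, where $b$ is smooth on $\bar R$. Its initial density is bounded away from $0$ and $\infty$. The motion is *reversible* if $b$ is a gradient. An effort density $y$ maintained at $x$ detects a target at $x$ at the rate $e(x,y)$. The *local effectiveness function* $e$ is Borel and increasing in $y$, and for some constant $c$

$$0\le e(x,y)\le c(1+y).\tag{1.1}$$

For a rate function $r\ge0$, the miss probability at time $t$ and the *long-run rate of detection* are

$$M(t)=\mathbb E\exp\Big(-\int_0^t r(X_s)\,ds\Big),\qquad \Lambda(r)=\liminf_{t\to\infty}\,-\frac1t\log M(t).\tag{1.2}$$

The number $\Lambda(r)$ is the same for all the initial densities allowed. Given a force $T$, the planner seeks $q\ge0$ with $\int_R q\,dx\le T$ which maximizes $\Lambda(e(\cdot,q(\cdot)))$. Thus our increments are increments of force and not of elapsed time.

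Stone and Richardson [16] carried the stationary theory over to certain conditionally deterministic motions. For random motion, plans which are optimal one time step at a time need not be optimal overall; see Brown [1]. Arguments based only on diminishing returns, such as that of [13], assure a greedy planner about 63 percent of the optimum. For a fixed budget, potentials which maximize an eigenvalue or an energy were studied by Egnell [6] and by Buttazzo, Gerolin, Ruffini, and Velichkov [2]. For linear $e$ their work leads to obstacle problems, to which the usual comparison principle can be applied. Grebenkov and Kolokolnikov [9] study trap densities which minimize the mean capture time. The question whether sequential and global allocation agree for a spectral criterion also arises in vaccination, where Delmas, Dronnier, and Zitt [4] examine it model by model. We know of no earlier characterization of the target motions for which they agree.

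In section 2 we prove total optimality for a class of nonseparable functionals. In fact we show that the loss of any allocation, good or bad, cannot grow when effort is added optimally. Section 3 gives conditions for the existence of uniformly optimal schedules. In section 4 we show that reversible motion falls within this class, and we compare standing allocations with time-varying plans. In section 5 we show that, for the criterion $\Lambda$, *every* nonreversible drift admits a bounded concave $e$ for which total optimality fails. The resulting characterization is Theorem 5.4.

Sections 2 and 3 use the following more general framework. Let $R$ be a Borel subset of a Euclidean space with a nonzero $\sigma$-finite Borel measure. Integrals are taken over $R$ with respect to this measure. Fix a Borel function $e:R\times[0,\infty)\to[0,\infty)$ such that $e(x,\cdot)$ is increasing for all $x$, and concave whenever $x$ is an atom. The words increasing and decreasing are used in the wide sense. Let $\Phi$ be the set of nonnegative integrable Borel functions. For $q\in\Phi$ write $C(q)=\int q$ and $e[q]=e(\cdot,q(\cdot))$.

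Let $\mathcal K$ be a convex cone of nonnegative real Borel functions, identified when a.e. equal, which is closed under pointwise maximum $\vee$ and minimum $\wedge$. Let $D,N:\mathcal K\to[0,\infty)$ be positively homogeneous of degree one, with $\mathcal K_1=\{\rho:N(\rho)=1\}$ nonempty. We call $(D,N)$ *admissible* if the following hold.

(i) $D$ is convex, and $N$ is concave and increasing.

(ii) $D(\rho\vee\sigma)+D(\rho\wedge\sigma)\le D(\rho)+D(\sigma)$, and $N$ satisfies the reverse inequality.

(iii) Every sequence in $\mathcal K_1$ on which $D$ is bounded has a subsequence $(\rho_k)$ which converges a.e. to some $\rho\in\mathcal K_1$ with $D(\rho)\le\liminf D(\rho_k)$.

For an admissible pair define

$$\Gamma(r)=\inf_{\rho\in\mathcal K_1}\Big\{D(\rho)+\int r\rho\Big\},\qquad E(q)=\Gamma(e[q]).\tag{1.3}$$

For $q\in\Phi$ and $T\ge C(q)$ let

$$V_q(T)=\sup\{E(p):p\in\Phi,\ p\ge q,\ C(p)\le T\},\qquad V=V_0 .$$

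We assume that $V(T)<\infty$ for all $T$. The *loss* of $q$ is $V(C(q))-E(q)$, and $q$ is *optimal* if its loss is zero. Let $0=q_0\le q_1\le q_2\le\cdots$ be a finite or infinite sequence in $\Phi$. Following [15], we call it *incrementally optimal* if $E(q_i)=V_{q_{i-1}}(C(q_i))$ for each $i\ge1$, and *totally optimal* if each $q_i$ is optimal. We use the same terms for other functionals $E$. Since $E$ is increasing, $V_q(T)$ is unchanged if one requires $C(p)=T$.

## 2. INCREMENTAL OPTIMIZATION

Throughout this section and the next, $(D,N)$ is admissible. Optimal allocations need not exist, so we work with suprema. Put

$$A(p,\rho)=D(\rho)+\int e[p]\rho .$$

By homogeneity,

$$A(p,\rho)\ge N(\rho)E(p)\qquad\text{for }p\in\Phi,\ \rho\in\mathcal K.\tag{2.1}$$

We need two lemmas. In the first, Lyapunov's convexity theorem takes the place of concavity of $e$. The second is a multiplier rule, proved by a minimax argument of the kind used by Fan [7].

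**LEMMA 2.1:** Let $p_1,\dots,p_k\in\Phi$ with $p_i\ge q$, and let $t_i\ge0$ with $\sum t_i=1$. Then

$$V_q\Big(\sum t_iC(p_i)\Big)\ge\Gamma\Big(\sum t_i\,e[p_i]\Big).\tag{2.2}$$

In particular, $V_q$ is concave.

**PROOF:** Let $R_0$ be the nonatomic part of $R$. Choose a dense sequence $g_1,g_2,\dots$ in $L^1(R_0)$ which begins with $p_1,\dots,p_k$. By Lyapunov's theorem, for each $m\ge k$ there is a partition $B_1^m,\dots,B_k^m$ of $R_0$ such that

$$\int_{B_i^m}g_j=t_i\int_{R_0}g_j\qquad\text{for }i\le k,\ j\le m.$$

Let $\theta_i^m$ be the indicator of $B_i^m$ on $R_0$, and let it equal $t_i$ at the atoms. Then $\theta_i^m\to t_i$ weak\* in $L^\infty$. The allocation $p^m=\sum_i\theta_i^mp_i$ satisfies

$$p^m\ge q,\qquad C(p^m)=\sum t_iC(p_i),\qquad e[p^m]\ge\sum\theta_i^m e[p_i].$$

Let $a$ be the left side of (2.2), and choose $\rho_m\in\mathcal K_1$ with $A(p^m,\rho_m)\le a+1/m$. Pass to a subsequence converging to $\rho$ as in (iii). If $g$ is positive and integrable, then $(e[p_i]\rho_m)\wedge g\to(e[p_i]\rho)\wedge g$ in $L^1$. Hence

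$$a\ge D(\rho)+\sum t_i\int (e[p_i]\rho)\wedge g .$$

Letting $g$ increase to infinity gives (2.2). The last assertion follows because $\Gamma$ is concave.

**LEMMA 2.2:** Let $T>C(q)$, and let $\lambda\ge0$ be the slope of a supporting line to $V_q$ at $T$. Then there is a $\rho\in\mathcal K_1$ such that

$$A(p,\rho)\le V_q(T)+\lambda(C(p)-T)\qquad\text{for all }p\in\Phi\text{ with }p\ge q.\tag{2.3}$$

**PROOF:** Put $\alpha=V_q(T)-\lambda T$ and $F_p(\rho)=A(p,\rho)-\lambda C(p)$. Give $\mathcal K_1$ the topology of convergence in measure, relative to a finite measure equivalent to the given one. By (iii) and Fatou's lemma, the sets $\{F_p\le\alpha+\varepsilon\}$, for $p\ge q$ and $\varepsilon>0$, are compact. It suffices to show that they have the finite intersection property.

Suppose not. Then there are $p_1,\dots,p_k\ge q$ and $\varepsilon>0$ such that $\max_iF_{p_i}>\alpha+\varepsilon$ on $\mathcal K_1$. Let $Z$ be the set of real $k$-vectors which dominate $(F_{p_i}(\rho))_i$ for some $\rho\in\mathcal K_1$. It is nonempty because $E(\max_ip_i)<\infty$. It is convex, because a convex combination $\rho$ of members of $\mathcal K_1$ has $N(\rho)\ge1$, and dividing $\rho$ by $N(\rho)$ does not increase $F_{p_i}(\rho)$.

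Separate $Z$ from $\{z:z_i\le\alpha+\varepsilon\text{ for all }i\}$. This gives weights $t_i\ge0$ with sum 1 such that $\sum t_iF_{p_i}\ge\alpha+\varepsilon$ wherever all the $F_{p_i}$ are finite. Each $F_{p_i}$ is bounded below. So, after a small change which makes all the weights positive, $\sum t_iF_{p_i}\ge\alpha+\varepsilon/2$ on all of $\mathcal K_1$. For $S=\sum t_iC(p_i)$, Lemma 2.1 now gives $V_q(S)-\lambda S>\alpha$. This contradicts the choice of $\lambda$ and proves the lemma.

The next proof is a lattice exchange argument, in the tradition of Topkis [17]. A finite-dimensional relative is Cottle's monotonicity theorem for linear complementarity problems with Minkowski matrices [3]. Here we rescale one of the two functions supplied by Lemma 2.2 so that the multipliers become equal. Effort can then be traded between two allocations at no net cost.

**THEOREM 2.3:** For every $q\in\Phi$, the function $V-V_q$ is decreasing on $[C(q),\infty)$. In particular,

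$$V(T)-V_q(T)\le V(C(q))-E(q)\qquad\text{for }T\ge C(q).\tag{2.4}$$

**PROOF:** We may assume $C(q)>0$. Let $T>C(q)$ be a point at which $V$ and $V_q$ have derivatives $\lambda_1$ and $\lambda_2$. We claim that $\lambda_1\le\lambda_2$. Suppose instead that $\lambda_2=\theta\lambda_1$ with $\lambda_1>0$ and $0\le\theta<1$.

Let $\rho_1$ and $\rho_2$ be given by Lemma 2.2 for $V$ and $V_q$, respectively, and put

$$\rho_+=(\theta\rho_1)\vee\rho_2,\qquad \rho_-=(\theta\rho_1)\wedge\rho_2 .$$

Given $\varepsilon>0$, choose $p_1\ge0$ and $p_2\ge q$, each of total effort $T$, with $E(p_1)\ge V(T)-\varepsilon$ and $E(p_2)\ge V_q(T)-\varepsilon$. Form $s_1,s_2$ from $p_1,p_2$ by interchanging their values on the set

$$B=\{x:p_1(x)>p_2(x)\text{ and }\rho_2(x)>\theta\rho_1(x)\}.$$

Then $s_2\ge p_2\ge q$ and $C(s_1)+C(s_2)=2T$. Since $\theta\lambda_1=\lambda_2$, the two inequalities (2.3) give

$$\theta A(s_1,\rho_1)+A(s_2,\rho_2)\le\theta V(T)+V_q(T).\tag{2.5}$$

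At every point,

$$e[s_1]\,\theta\rho_1+e[s_2]\,\rho_2\ge e[p_1]\,\rho_++e[p_2]\,\rho_-.\tag{2.6}$$

Indeed, the two sides are equal on $B$ and wherever $\rho_2\le\theta\rho_1$. At the remaining points $p_2\ge p_1$, and the difference is $(e[p_2]-e[p_1])(\rho_2-\theta\rho_1)\ge0$.

By (2.6) and (ii), the left side of (2.5) is at least $A(p_1,\rho_+)+A(p_2,\rho_-)$. Apply (2.1) and let $\varepsilon\to0$, noting that $\rho_\pm$ do not depend on $\varepsilon$. We obtain

$$N(\rho_+)V(T)+N(\rho_-)V_q(T)\le\theta V(T)+V_q(T).$$

By (ii), $N(\rho_+)\ge\theta+1-N(\rho_-)$. Since $V(T)\ge0$, it follows that

$$(1-N(\rho_-))\,(V(T)-V_q(T))\le0 .$$

But $N(\rho_-)\le\theta<1$. Thus the nonnegative function $V-V_q$ vanishes at $T$, and its derivative there is zero. This contradicts $\lambda_2<\lambda_1$ and proves the claim.

By Lemma 2.1, $V-V_q$ is locally Lipschitz on $(C(q),\infty)$, so it is decreasing there. The left endpoint may be included because $V$ is continuous at $C(q)$ and $V_q$ is increasing. Finally, $V_q(C(q))=E(q)$. This proves the theorem.

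**COROLLARY 2.4:** Let $0=q_0\le q_1\le\cdots$ in $\Phi$ satisfy $E(q_i)\ge V_{q_{i-1}}(C(q_i))-\varepsilon_i$ for $i\ge1$. Then the loss of $q_i$ is at most $\varepsilon_1+\cdots+\varepsilon_i$. In particular, every incrementally optimal sequence is totally optimal.

**PROOF:** By (2.4), the loss of $q_i$ exceeds that of $q_{i-1}$ by at most $\varepsilon_i$. The loss of $q_0$ is zero.

**REMARK 2.5:** Let $\mathcal K$ consist of the nonnegative constants, with $D=0$ and $N(\rho)=\rho$. Then $E(q)=\int e(x,q(x))\,dx$. Thus Corollary 2.4 contains the search theory case of Theorems 2.1 and 2.2 of [15].

## 3. EXISTENCE THEOREM

An *allocation schedule* over an interval $I$ is a Borel function $\eta$ on $R\times I$, increasing in its second argument, such that $\eta(\cdot,T)\in\Phi$ and $C(\eta(\cdot,T))=T$ for $T\in I$. It is *uniformly optimal* if each $\eta(\cdot,T)$ is optimal.

**THEOREM 3.1:** (a) For any $\varepsilon>0$ and $T_0>0$, there is a schedule over $[T_0,\infty)$ all of whose allocations have loss at most $\varepsilon$.

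(b) Suppose that each $e(x,\cdot)$ is continuous and concave, and that

$$g_\lambda(x)=\sup_{y\ge0}\{e(x,y)\rho(x)-\lambda y\}$$

is integrable for every $\rho\in\mathcal K$ and $\lambda>0$. Then there is a uniformly optimal schedule over $[0,\infty)$.

**PROOF:** For (a), take $T_0<T_1<\cdots$ tending to infinity with $V(T_{i+1})-V(T_i)\le\varepsilon/2$. By Corollary 2.4 there is an increasing sequence of allocations with these total efforts and with losses at most $\varepsilon/2$. Interpolate linearly.

For (b), note that $e[p]\rho\le g_1+p$. By dominated convergence, $A(\cdot,\rho)$ is continuous on $\Phi$ in the $L^1$ norm. Thus $E$ is upper semicontinuous. Being concave, it is weakly upper semicontinuous.

Let $T^*$ be the supremum of the $T>0$ at which $V$ has a positive right derivative, with $T^*=0$ if there are none. Fix $0<T<T^*$, and suppose $C(p_k)=T$ and $E(p_k)\to V(T)$. We show that $(p_k)$ is relatively weakly compact in $L^1$. Take $\lambda>0$ and $\rho$ as in Lemma 2.2 with $q=0$, and let $U=4g_{\lambda/2}/\lambda$. Where $p_k>U$,

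$$e[p_k]\rho-\lambda p_k\le g_{\lambda/2}-\lambda p_k/2\le-\lambda p_k/4 .$$

Apply (2.3) to the allocation which equals $p_k$ where $p_k\le U$ and vanishes elsewhere. This gives

$$\frac\lambda4\int_{\{p_k>U\}}p_k\le V(T)-E(p_k)\to0 .$$

Since $U$ is integrable, the compactness follows.

Enumerate the rationals in $(0,T^*)$. For each $k$, Corollary 2.4 provides allocations whose total efforts are the first $k$ of these rationals, which increase with the total effort, and whose losses are at most $1/k$. Taking weak limits along a diagonal subsequence, we obtain optimal allocations $q_S$ with $C(q_S)=S$ which are a.e. increasing in the rational $S$. Define $\eta(\cdot,0)=0$ and

$$\eta(x,T)=\sup_{S<T}q_S(x)\qquad\text{for finite }T\text{ with }0<T\le T^*.$$

Then $C(\eta(\cdot,T))=T$ and $E(\eta(\cdot,T))\ge\sup_{S<T}V(S)=V(T)$.

If $T^*<\infty$, then $V$ is constant on $[T^*,\infty)$. For $T^*=0$ this uses the upper semicontinuity of $E$ at $0$. We may therefore put $\eta(\cdot,T)=\eta(\cdot,T^*)+(T-T^*)g$ for $T>T^*$, with any probability density $g$. This completes the proof.

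## 4. REVERSIBLE MOTION

We return to the diffusion of section 1, with Lebesgue measure on $R$ and with $e$ satisfying (1.1). In this section $b=\nabla\log f$, where $f$ is the equilibrium probability density. We write $H^1$ for the Sobolev space on $R$. Consider three criteria:

- $E_1(q)=\Lambda(e[q])$.
- $E_2(q)$ is the reciprocal of the mean time to detection, when the initial density is $f$.
- $E_3(q)$ is $\kappa$ times the probability of detection before an independent exponential time of rate $\kappa>0$, when the initial density is $f$.

**THEOREM 4.1:** Suppose the motion is reversible. For each of $E_1,E_2,E_3$, the conclusions of Theorem 2.3, Corollary 2.4, and Theorem 3.1(a) hold. If in addition $e$ is bounded and each $e(x,\cdot)$ is continuous and concave, then each criterion has a uniformly optimal schedule over $[0,\infty)$.

**PROOF:** The rate $r=e[q]$ is integrable by (1.1). Its Feynman–Kac semigroup on $L^2(f\,dx)$ is $\exp(-tH)$, where $H$ is the self-adjoint operator of the closed form

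$$\mathcal E_r(v)=\int(|\nabla v|^2+rv^2)f,$$

whose domain consists of the $v\in H^1$ for which the integral is finite [8, section 6.1]. With initial density $f$ we have $M(t)=\langle1,\exp(-tH)1\rangle$.

By Rellich's theorem, $H$ has a lowest eigenvalue $\gamma$ with a nonnegative normalized eigenfunction $v_0$. Hence

$$\Big(\int v_0f\Big)^2\exp(-\gamma t)\le M(t)\le\exp(-\gamma t),\tag{4.1}$$

and $\Lambda(r)=\gamma$. The mean time to detection is $\langle1,H^{-1}1\rangle$, read as infinite when $r=0$ a.e. The probability of no detection before the exponential time is $\kappa\langle1,(H+\kappa)^{-1}1\rangle$. The variational formulas for these quantities give

$$\begin{aligned}
E_1(q)&=\inf\{\mathcal E_r(v):\textstyle\int v^2f=1\},\\
E_2(q)&=\inf\{\mathcal E_r(v):\textstyle\int vf=1\},\\
E_3(q)&=\inf\{\mathcal E_r(v)+\kappa\textstyle\int(v-1)^2f\},
\end{aligned}$$

where $v$ ranges over the nonnegative members of $H^1$. We show that each has the form (1.3).

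Let $\mathcal K$ consist of the functions $\rho=v^2f$, and put $D(\rho)=\int|\nabla v|^2f$. The inequality

$$\big|\nabla(v_1^2+v_2^2)^{1/2}\big|^2\le|\nabla v_1|^2+|\nabla v_2|^2$$

[12, Theorem 7.8] shows that $\mathcal K$ and $D$ are convex. Also, $D$ satisfies (ii) with equality.

For $E_1$ take $N(\rho)=\int\rho$, which is additive.

For $E_2$ take $N(\rho)=(\int vf)^2$. The triangle inequality in the plane gives $N(\rho_1+\rho_2)\ge N(\rho_1)+N(\rho_2)$, so $N$ is concave. The numbers $\int(v_1\vee v_2)f$ and $\int(v_1\wedge v_2)f$ have the same sum as $\int v_1f$ and $\int v_2f$, and are at least as far apart. This gives (ii).

For $E_3$ adjoin to $R$ a point $o$ of measure 1, with $e(o,\cdot)=0$. Effort at $o$ is useless and may always be spread uniformly over $R$ instead. Allow any value $\rho(o)=z^2$ with $z\ge0$, put $N(\rho)=z^2$, and add $\kappa\int(v-z)^2f$ to $D$. The product $vz$ is concave in $(v^2,z^2)$ and satisfies

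$$(v_1\vee v_2)(z_1\vee z_2)+(v_1\wedge v_2)(z_1\wedge z_2)\ge v_1z_1+v_2z_2 .$$

Since $(v-z)^2=v^2+z^2-2vz$, conditions (i) and (ii) still hold.

In each case, a bound on $D$ together with $N=1$ bounds $v$ in $H^1$. For $E_2$ this uses Poincaré's inequality. Thus (iii) follows from Rellich's theorem. Taking $v=1$ and using (1.1) shows that $V$ is finite. Finally, every $\rho\in\mathcal K$ is integrable, so the integrability condition of Theorem 3.1(b) holds when $e$ is bounded. This proves the theorem.

For the criterion $E_1$, little is lost by keeping the force in place. A *time-varying plan* is a Borel function $q(x,s)\ge0$. Its miss probability is given by (1.2) with the rate $e(X_s,q(X_s,s))$.

**THEOREM 4.2:** Suppose the motion is reversible, and let $V$ refer to $E_1$. For each $T>0$ there is a $c_T>0$ with the following property. For every $t>0$ and every time-varying plan with $\int_0^tC(q(\cdot,s))\,ds\le tT$,

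$$M(t)\ge c_T\exp(-tV(T)).$$

Consequently, the miss probability of an optimal allocation of the force $T$ is at most a constant times that of any such plan. The constant does not depend on $t$ or on the plan.

**PROOF:** We may take the initial density to be $f$. Let $\lambda$ and $\rho=v^2f$ be as in Lemma 2.2 for $V$ at $T$. Put $v_k=v\wedge k$ and $r_k(x,s)=e(x,q(x,s))\wedge k$. Let $u(x,s)$ be the probability, under the rate $r_k$, of no detection during $[s,t]$ given $X_s=x$. Then $\exp(-kt)\le u\le1$, $u(\cdot,t)=1$, and $u$ solves $\partial_su+\mathcal Au=r_ku$ with the Neumann condition. Since

$$\nabla u\cdot\nabla(v_k^2/u)=|\nabla v_k|^2-|\nabla v_k-v_k\nabla u/u|^2,$$

multiplying the equation by $v_k^2f/u$ and integrating gives, for a.e. $s$,

$$\frac d{ds}\int v_k^2f\log u\le\int(|\nabla v_k|^2+r_kv_k^2)f\le V(T)+\lambda\big(C(q(\cdot,s))-T\big).$$

Therefore $\int v_k^2f\log u(\cdot,0)\ge-tV(T)$. Let $a_k=\int v_k^2f$. Jensen's inequality for the density $v_k^2f/a_k$ yields

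$$\log\int u(\cdot,0)f\ge-\frac{tV(T)}{a_k}-\int\frac{v_k^2}{a_k}\log\Big(\frac{v_k^2}{a_k}\Big)f .$$

Letting $k\to\infty$, we get $\log M(t)\ge-tV(T)-\int v^2\log(v^2)f$. The last integral is finite by Sobolev's inequality. The final assertion follows from (4.1).

## 5. NONREVERSIBLE MOTION

We now show that reversibility cannot be removed from Theorem 4.1 for any drift. Throughout this section $E(q)=\Lambda(e[q])$.

The diffusion has an equilibrium density $f$ which is smooth and positive on $\bar R$. The field $J=b-\nabla\log f$ is tangent to the boundary and satisfies $\operatorname{div}(fJ)=0$. We suppose that $b$ is not a gradient. Then $J\not\equiv0$ and $n\ge2$.

We use the following standard facts. For bounded $r$, $\Lambda(r)$ is the principal Neumann eigenvalue of $r-\mathcal A$. It is concave in $r$, and continuous under bounded a.e. convergence. For smooth $r$ it is simple, with a smooth positive eigenfunction. The eigenvalue and eigenfunction depend analytically, in the uniform norm, on analytic perturbations of $r$ [10, Chapter VII].

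A *weight* is a smooth positive function $\rho$ on $\bar R$ which is a constant multiple of $f$ near the boundary. Given a weight, let $\psi$ minimize $\int\rho|J-\nabla\psi|^2$, and put $J_\rho=J-\nabla\psi$. Then $\psi$ is smooth with zero normal derivative, $J_\rho$ is tangent to the boundary, and $\operatorname{div}(\rho J_\rho)=0$. Thus $J_\rho\cdot\nabla$ is antisymmetric in $L^2(\rho\,dx)$. Note that $J_f=J$.

For $w\in H^1$, let $\chi=\chi_w\in H^1$ be the solution with mean zero of

$$\int\rho\,(\nabla\chi\cdot\nabla g+g\,J_\rho\cdot\nabla w)=0\qquad\text{for all }g\in H^1.\tag{5.1}$$

Define

$$Q_\rho(w,g)=\int\rho\,(\nabla w\cdot\nabla g+\nabla\chi_w\cdot\nabla\chi_g).$$

This is a closed nonnegative symmetric form on $L^2(R)$ with domain $H^1$. It is suggested by the second variation of the Donsker–Varadhan functional [5], but we shall not need that connection.

For $K>0$ and $h\in L^2$, there is a unique $w\in H^1$ with $Q_\rho(w,g)+K\int wg=\int hg$ for all $g\in H^1$. We denote it by $W(\rho,K,h)$. By (5.1) and antisymmetry, its equation may be written

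$$\int\rho\,(\nabla w\cdot\nabla g+g\,J_\rho\cdot\nabla\chi_w)+K\int wg=\int hg\qquad\text{for all }g\in H^1.\tag{5.2}$$

For a suitable $e$, the function $KW(\rho,K,\rho)$ will turn out to be the best direction in which to change an optimal allocation as the force grows. The next two lemmas show that it can be negative somewhere.

**LEMMA 5.1:** There are $K>0$ and a smooth $\mu\ge0$ with compact support in $R$ such that $W(f,K,f+\mu)$ is negative on a set of positive measure.

**PROOF:** Take $\rho=f$. Near an interior point where $J\ne0$, choose smooth coordinates in which $J\cdot\nabla$ is differentiation in the first coordinate. Let $s$ be the second coordinate, so that $J\cdot\nabla s=0$. Let $\zeta\ge0$ be smooth, nonzero, and compactly supported in the coordinate patch. Then $J\cdot\nabla\zeta\not\equiv0$, so $\nabla\chi_\zeta\not\equiv0$.

Put $g_k=\zeta\cos ks$. Weakly in $L^2$,

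$$J\cdot\nabla g_k=(\cos ks)\,J\cdot\nabla\zeta\to0,\qquad J\cdot\nabla|g_k|=|\cos ks|\,J\cdot\nabla\zeta\to\frac2\pi J\cdot\nabla\zeta .$$

The map which takes $J\cdot\nabla w\in L^2$ to $\chi_w\in H^1$ is compact, by Rellich's theorem. Hence $\chi_{g_k}\to0$ and $\chi_{|g_k|}\to(2/\pi)\chi_\zeta$ in $H^1$. Since $\big|\nabla|g_k|\big|=|\nabla g_k|$ a.e., we have

$$Q_f(|g_k|,|g_k|)>Q_f(g_k,g_k)\qquad\text{for large }k.$$

The first Beurling–Deny criterion [14, Theorem XIII.50] states that if all the resolvents of a closed nonnegative symmetric form $Q$ preserve positivity, then $Q(|g|,|g|)\le Q(g,g)$ on its domain. So for some $K>0$ and some $\mu\ge0$ in $L^2$, the function $W(f,K,\mu)$ is not a.e. nonnegative. By continuity we may take $\mu$ smooth with compact support. Multiplying $\mu$ by a large constant proves the lemma.

It remains to make the weight agree with the right side of (5.2). We do so by concentrating $\mu$ on many small balls, which in the limit changes the mass of the weight but not the form $Q$. A similar device is used for potentials in [2, Proposition 2.6].

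**LEMMA 5.2:** There are $K>0$ and a weight $\rho$ with $\int\rho=1$ such that $W(\rho,K,\rho)$ is negative on a set of positive measure.

**PROOF:** Take $K$ and $\mu$ from Lemma 5.1. For $k\ge5$, let $\theta_k\ge0$ be a smooth $\mathbb Z^n$-periodic function of mean 1, supported within distance $1/k$ of the lattice. As $m\to\infty$, $\mu(x)\theta_k(mx)$ tends to $\mu$ weakly in $L^2$, and hence strongly in the dual of $H^1$. Choose $m=m_k\ge k$ so that $\mu_k(x)=\mu(x)\theta_k(mx)$ is within $1/k$ of $\mu$ in that dual. In particular, $\int\mu_k$ is bounded. Put $\rho_k=f+\mu_k$ and $J_k=J_{\rho_k}$.

Let $B_i$ be those closed balls of radius $\delta=1/(km)$, centered at points $x_i\in m^{-1}\mathbb Z^n$, which meet the support of $\mu$. Then $\mu_k$ vanishes outside their union. The doubled balls are disjoint, lie in $R$ for large $k$, and have total volume $O(k^{-n})$. Choose smooth cutoffs $0\le\zeta_i\le1$, equal to 1 on $B_i$ and supported in the doubled ball, with $|\nabla\zeta_i|\le2/\delta$.

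We first estimate $J_k$. Let

$$\psi_k(x)=\sum_i\zeta_i(x)\,J(x_i)\cdot(x-x_i).$$

The gradients $\nabla\psi_k$ are uniformly bounded and vanish outside the doubled balls. On $B_i$ we have $J-\nabla\psi_k=O(\delta)$. By the minimizing property of $J_k$,

$$\int\rho_k|J_k|^2\le\int\rho_k|J-\nabla\psi_k|^2=\int f|J|^2+o(1).$$

Since $J_k-J$ is a gradient, it is orthogonal to $J$ in $L^2(f\,dx)$. Therefore

$$\int f|J_k-J|^2+\int\mu_k|J_k|^2\to0.\tag{5.3}$$

Let $w_k=W(\rho_k,K,\rho_k)$, and let $\chi_k$ be the corresponding solution of (5.1). Then

$$\int\rho_k(|\nabla w_k|^2+|\nabla\chi_k|^2)+K\int w_k^2=\int\rho_kw_k.\tag{5.4}$$

The right side is at most a constant times $\|w_k\|_{H^1}$, and $\rho_k\ge f$. So both sides are bounded. Along a subsequence, $w_k\to w$ and $\chi_k\to\chi$ weakly in $H^1$ and strongly in $L^2$.

Let $g$ be smooth on $\bar R$, and put $g_k=g-\sum_i\zeta_i\,(g-g(x_i))$. Then $g_k\to g$ uniformly and in $H^1$. Also $g_k$ is constant on each $B_i$, so that $\rho_k\nabla g_k=f\nabla g_k$. Use $g_k$ as the test function in the equations (5.1) and (5.2) for $(w_k,\chi_k)$. By (5.3), (5.4), and the Schwarz inequality,

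$$\int\mu_kg_k\,J_k\cdot\nabla w_k\to0,\qquad\int\mu_kg_k\,J_k\cdot\nabla\chi_k\to0 .$$

Moreover, $g_kJ_k\to gJ$ in $L^2$ and $\int\rho_kg_k\to\int(f+\mu)g$. Thus $(w,\chi)$ satisfies (5.1) and (5.2) with $\rho=f$ and $h=f+\mu$. That is, $w=W(f,K,f+\mu)$.

By Lemma 5.1, some $w_k$ is negative on a set of positive measure. Dividing both $\rho_k$ and $K$ by $\int\rho_k$ leaves $w_k$ unchanged. This proves the lemma.

**THEOREM 5.3:** Suppose $b$ is not a gradient. Then there is a bounded continuous $e$, increasing and concave in $y$ with $e(x,0)=0$, for which some incrementally optimal sequence $(q_1,q_2)$ is not totally optimal. In fact, every allocation $p\ge q_1$ with $C(p)=C(q_2)$ has positive loss.

**PROOF:** Take $\rho$ and $K$ from Lemma 5.2. Let $w=W(\rho,K,\rho)$, $\chi=\chi_w$, and $\mathcal L=\Delta+\nabla\log\rho\cdot\nabla$. By elliptic regularity, $w$ and $\chi$ are smooth on $\bar R$, have zero normal derivatives, and satisfy

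$$\mathcal Lw-J_\rho\cdot\nabla\chi=Kw/\rho-1,\qquad\mathcal L\chi=J_\rho\cdot\nabla w .$$

Equivalently,

$$(\mathcal L\pm J_\rho\cdot\nabla)(w\mp\chi)=Kw/\rho-1.\tag{5.5}$$

Taking $g=1$ in (5.2) gives $K\int w=1$.

We first construct $e$. With $\psi$ as in the definition of $J_\rho$, put

$$u=(\rho/f)^{1/2}\exp(-\psi/2),\qquad r=\Lambda_0+\mathcal Au/u,$$

where $\Lambda_0$ is a constant to be chosen. The function $u$ is positive with zero normal derivative, so $\Lambda(r)=\Lambda_0$. Since $b+2\nabla\log u=\nabla\log\rho+J_\rho$, we have

$$u^{-1}(\mathcal A-r+\Lambda_0)(ug)=(\mathcal L+J_\rho\cdot\nabla)g.\tag{5.6}$$

Let $\varphi(y)=\frac K2\big(1-\exp(-2(y-1)/K)\big)$. This function is increasing and strictly concave, with $\varphi(1)=0$, $\varphi'(1)=1$, and $\varphi''(1)=-2/K$. Choose $\Lambda_0$ so large that $r+\varphi(0)/\rho>0$ on $\bar R$. Define

$$e(x,y)=\min\{ay,\ r(x)+\varphi(y\wedge2)/\rho(x)\},$$

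with $a$ so large that the second term gives the minimum for $y\ge\frac12$. Then $e$ has the stated properties, and

$$e(x,y)\le r(x)+\varphi(y)/\rho(x),\quad\text{with equality for }\tfrac12\le y\le2.\tag{5.7}$$

Next we perturb the constant allocation 1. For small $\varepsilon\ge0$ let $p_\varepsilon=1+\varepsilon Kw$ and $r_\varepsilon=e[p_\varepsilon]$. Writing $|R|$ for the volume of $R$, we have

$$C(p_\varepsilon)=|R|+\varepsilon,\qquad r_\varepsilon=r+\varepsilon Kw/\rho+O(\varepsilon^2).$$

All error terms are uniform in $x$. The two Neumann operators $\mathcal L\pm J_\rho\cdot\nabla-(r_\varepsilon-r)$ are adjoint in $L^2(\rho\,dx)$. By (5.6), their principal eigenvalue is $\Lambda_0-\Lambda(r_\varepsilon)$. Let $\alpha_\varepsilon^\pm$ be their positive eigenfunctions, analytic in $\varepsilon$, with $\alpha_0^\pm=1$. Denoting derivatives at $\varepsilon=0$ by dots, we find

$$(\mathcal L\pm J_\rho\cdot\nabla)\dot\alpha^\pm=Kw/\rho-\dot\Lambda .$$

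Integration against $\rho$ gives $\dot\Lambda=1$. By (5.5), $\dot\alpha^\pm$ then differs from $w\mp\chi$ by a constant. Let $\rho_\varepsilon$ be the probability density proportional to $\rho\alpha_\varepsilon^+\alpha_\varepsilon^-$. With $\bar w=\int w\rho$, it follows that

$$\rho_\varepsilon/\rho=1+2\varepsilon(w-\bar w)+O(\varepsilon^2).\tag{5.8}$$

For every bounded Borel $\tilde r\ge0$ we have

$$\Lambda(\tilde r)\le\Lambda(r_\varepsilon)+\int(\tilde r-r_\varepsilon)\rho_\varepsilon.\tag{5.9}$$

To see this, start the target with density $\rho_\varepsilon$ and make the Doob transformation by $u\alpha_\varepsilon^+$, the principal eigenfunction for $r_\varepsilon$. The transformed process is stationary with density $\rho_\varepsilon$. The eigenfunction is bounded away from $0$ and $\infty$, so the miss probability for $\tilde r$ is at least a constant times

$$\exp(-t\Lambda(r_\varepsilon))\ \tilde{\mathbb E}\exp\Big(-\int_0^t(\tilde r-r_\varepsilon)(X_s)\,ds\Big),$$

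where $\tilde{\mathbb E}$ refers to the transformed process. Jensen's inequality gives (5.9).

Let $q_1=1$. If $C(p)\le|R|$, then (5.7) and (5.9) with $\varepsilon=0$ give

$$E(p)-E(q_1)\le\int\varphi(p)\le\int(p-1)\le0 .$$

Thus $q_1$ is optimal.

Now let $\varepsilon>0$ be small, and consider the pointwise Lagrangian

$$\ell(x,y)=\frac{\rho_\varepsilon(x)}{\rho(x)}\,\varphi(y)-(1-2\varepsilon\bar w)\,y .$$

By (5.7) and (5.9), every $p\in\Phi$ with $C(p)\le|R|+\varepsilon$ satisfies

$$E(p)-E(p_\varepsilon)\le\int\big(\ell(x,p(x))-\ell(x,p_\varepsilon(x))\big)\,dx.\tag{5.10}$$

By (5.8), the maximizer $y^*$ of $\ell(x,\cdot)$ satisfies $\varphi'(y^*)=1-2\varepsilon w+O(\varepsilon^2)$. Hence $y^*=p_\varepsilon+O(\varepsilon^2)$ and $\ell(x,p_\varepsilon)=\ell(x,y^*)+O(\varepsilon^4)$. On the other hand, with $w_-=\max(-w,0)$,

$$\max_{y\ge1}\ell(x,y)=\ell(x,y^*\vee1)=\ell(x,y^*)-K\varepsilon^2w_-^2+O(\varepsilon^3).$$

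Applying (5.10) to all $p\ge q_1$, we obtain

$$V_{q_1}(|R|+\varepsilon)\le V(|R|+\varepsilon)-K\varepsilon^2\int w_-^2+O(\varepsilon^3).$$

By Lemma 5.2 the integral is positive. Fix $\varepsilon\in(0,|R|)$ so small that $V_{q_1}(|R|+\varepsilon)<V(|R|+\varepsilon)$.

It remains to see that $V_{q_1}(|R|+\varepsilon)$ is attained. Effort density above 2 is useless, so we may restrict the supremum to $\{p:1\le p\le2,\ C(p)=|R|+\varepsilon\}$. This set is convex and weakly compact in $L^1$, and on it $E$ is concave and norm continuous. Hence a maximizer $q_2$ exists. The sequence $(q_1,q_2)$ has the required properties, and the proof is complete.

Combining Theorems 4.1 and 5.3 gives the following characterization.

**THEOREM 5.4:** For the reflecting diffusion of section 1, with the long-run rate of detection as criterion, the following are equivalent.

(a) The motion is reversible.

(b) For every increasing Borel $e$ satisfying (1.1) and every $q\in\Phi$, the function $V-V_q$ is decreasing.

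(c) For every such $e$, all incrementally optimal sequences are totally optimal.

(d) For every bounded continuous $e$, increasing and concave in $y$ with $e(x,0)=0$, all incrementally optimal sequences of two allocations are totally optimal.

**PROOF:** Theorem 4.1 shows that (a) implies (b). The proof of Corollary 2.4 shows that (b) implies (c), which contains (d). By Theorem 5.3, (d) implies (a).

**REMARK 5.5:** The function $e$ in Theorem 5.3 depends on the drift and is not linear in $y$. We have not shown that total optimality for the laws $e(x,y)=a(x)y$ alone forces reversibility. For the criteria $E_2$ and $E_3$, only the sufficiency of reversibility has been proved.
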